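# Möbius graphs of vicious walkers and decorated plane trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $2k$-th moment of vicious walkers with a finite time horizon is a sum over one-face Möbius graphs with $k$ edges, in which each twisted edge has a time-dependent weight. We determine how often each graph, with each choice of twisted edges, occurs in this sum. The multiplicity is $2^{-k-1}$ times the number of decorated plane trees that glue to that graph. This extends the tree model of Chapuy, Féray and Fusy from orientable to non-orientable surfaces. The proof is by counting and gives no explicit bijection. We deduce formulas for non-orientable one-face maps, general or bipartite, with prescribed vertex degrees. We also find the local limit of their graphs when the numbers of vertices and of twisted edges, divided by $k$, have limits in $(0,1)$.

## I. INTRODUCTION

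Brownian particles on a line that start together and are conditioned not to meet during $(0,T]$ are a continuum version of Fisher's vicious walkers [1]. Katori and Tanemura [2] identified their positions $X_1(t),\dots,X_N(t)$ with eigenvalues in the ensemble of Pandey and Mehta [3]. This ensemble passes from unitary (GUE) to orthogonal (GOE) statistics as $t$ increases to $T$.

Katori and Komatsuda [4] gave the transition a combinatorial form:

$$
M_{N,T}(t,k)=\Big\langle\sum_j X_j(t)^{2k}\Big\rangle=\Big(\frac{c^2}{2}\Big)^k\sum_\Gamma N^{V(\Gamma)}\gamma^{m(\Gamma)}, \tag{1}
$$

where $c^2=t(2T-t)/T$ and $\gamma=t/(2T-t)$. The sum runs over *Möbius graphs*, the gluings of the sides of a $2k$-gon in pairs. Here $V$ counts vertices and $m$ counts twisted edges. They computed the number $\widetilde\varepsilon_{g,m}(k)$ of terms with $m\ge1$ and genus $g=k+1-V$. Each term, however, is an actual graph, and its twisted edges form a subgraph. We ask which graphs occur, with which twisted subgraphs, and how often.

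For $m=0$ the answer is known. Building on Chapuy's bijection [5], Chapuy, Féray and Fusy [6] showed that these graphs arise from plane trees by merging vertices along the cycles of a permutation with odd cycle lengths. Their model explains the formulas of Walsh and Lehman [7], Harer and Zagier [8], and Goupil and Schaeffer [9]. It also gives the local limit in high genus [10].

For non-orientable surfaces the total numbers are known [11,12], but less is known about the graphs. Bernardi and Chapuy [13] adapted the method of [5], obtaining exact results when all degrees are 1 or 3 and asymptotic results in fixed genus. Bernardi [14], extending work of Lass [15], related vertex-colored gluings to Eulerian tours. His correspondence describes the graph formed by the color classes, but not the individual vertices. Counts by degrees have been expressed through zonal polynomials [16,17] and, for color classes, by explicit sums [18]. Non-orientable surfaces are expressly left aside in [6], and we know of no later tree model that preserves their graphs.

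In this paper we give such a model in every genus (Theorem 1). The twisted edges, which the weight $\gamma^m$ singles out, become disjoint paths in the tree. From the model we derive non-orientable counterparts of the degree formulas of [7,9] (Theorem 2). We then obtain the local limit when $V/k$ and $m/k$ have limits in $(0,1)$, and under the weights $\gamma^m$ when the limit of $V/k$ is positive and below an explicit threshold (Theorem 3).

Section II fixes the definitions. Section III introduces the trees, treats an example and proves the general formula. Section IV contains the enumerations, and Sec. V the large-$k$ limit. Two determinant lemmas are proved in Appendix A, and the limit theorem in Appendix B.

## II. VICIOUS WALKS AND MÖBIUS GRAPHS

The walkers at time $t$ are distributed as the eigenvalues of a centered Gaussian Hermitian matrix with

$$
\langle H_{ij}H_{i'j'}\rangle=\frac{c^2}{2}\big(\delta_{ij'}\delta_{ji'}+\gamma\,\delta_{ii'}\delta_{jj'}\big), \tag{2}
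$$

and (1) is the Wick expansion of $\langle{\rm tr}\,H^{2k}\rangle$ [4].

To describe its terms, number the sides of a $2k$-gon and direct them along the boundary. A Möbius graph is a pairing of the sides in which each pair is declared *untwisted* (glued in opposite directions) or *twisted* (glued in the same direction). Equivalently, it is a rooted one-face map on a closed surface. The surface is orientable exactly when $m=0$. Throughout, $k\ge1$ and $\ell=k-m$.

The glued sides form the *underlying graph*, which may have loops and multiple edges. It is rooted at the vertex where the first side begins. Its untwisted edges are undirected, and each twisted edge keeps the common direction of its two sides. Isomorphisms are required to respect these data.

The boundary of the polygon enters each vertex as often as it leaves. Hence every vertex is *balanced*: it carries equally many heads and tails of twisted edges.

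## III. TREE EXPANSIONS

### A. Decorated trees

A *marked tree* is a rooted plane tree with $k$ edges, $m$ of which are declared twisted, such that each vertex has at most one twisted edge to a child. Twisted edges are directed toward the root, so they form disjoint directed paths. Each path runs from a *source*, through *inner* vertices, to a *sink*. Vertices on no path are *plain*.

A *decoration* consists of three choices.

1. Choose a permutation $\sigma$ of the $k+1$ vertices, with a sign on each cycle. Each cycle must contain at most one non-plain vertex, and each cycle without a source must have odd length.
2. Choose a bijection from the sources to the sinks. Merge the vertices in each cycle of $\sigma$, and merge each source with its image. Exactly $m$ of the resulting classes meet twisted edges, each in one head and one tail. Call them *units*.
3. Choose a permutation $\pi$ of the units and a sign on each unit, with product $+$ along every cycle. Merge the units in each cycle of $\pi$.

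The result of all the mergers is the underlying graph of the decorated tree. Its vertices are balanced.

We give every tree vertex the weight $1/2$. Consider a set of $r$ sources, $r$ sinks, $a-r$ inner vertices and $j$ plain vertices. With a factor $N$ for each final vertex, the total weight of its decorations is

$$
\Omega_N(a,r,j)=r!\,J_a(N)\,\frac{j!}{2^j}\,[z^j]\Big(\frac{1+z}{1-z}\Big)^{N}\frac{1}{(1-z^2)^a(1-z)^r}, \tag{3}
$$

where $J_a(N)=N(N+2)\cdots(N+2a-2)$ and $J_0=1$.

Indeed, steps 2 and 3 contribute $r!$ and $\sum_\pi 2^{a-{\rm cyc}(\pi)}N^{{\rm cyc}(\pi)}=J_a(N)$. In step 1, signed odd cycles of plain vertices have the exponential generating function $((1+z)/(1-z))^N$. Each sink or inner vertex is followed in its cycle by an even list of plain vertices, and each source by an arbitrary list. The sign of such a cycle cancels the weight of its non-plain vertex.

### B. An example: two edges

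Let $k=2$. For $m=0$ there are two trees, and $\sigma$ is the identity or a 3-cycle. They contribute $2(N^3+N/2)$. For $m=1$ there are four marked trees, and the plain vertex either stays alone or joins the source. They contribute $4(N^2+N/2)\gamma$. For $m=2$ the tree is a path with two units, which contributes $(N^2+2N)\gamma^2$. The sum is the fourth-moment polynomial of [4].

The agreement holds graph by graph. For instance, the term $4N^2\gamma$ comes from a twisted loop with a pendant edge. Three of the four gluings are rooted at the loop and one at the leaf, and the same is true of the four trees.

### C. General formula

**Theorem 1.** *Let $G$ be a rooted graph with $k\ge1$ edges, some of which are twisted and directed. The number of decorated trees with underlying graph $G$ is $2^{k+1}$ times the number of Möbius graphs with underlying graph $G$.*

The case $m=0$ is the theorem of [6], which we do not use. The proof writes both counts in terms of the probability that a random routing of the edges has no cycle.

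*Labelled graphs.* Take two distinguishable halves for each of $\ell$ labelled untwisted edges, a head and a tail for each of $m$ labelled twisted edges, and one extra symbol $*$. A labelled graph is a partition $\Pi$ of this set. Its blocks are the vertices, and the block containing $*$ is the root.

Each Möbius graph and each decorated tree has $2^\ell\ell!\,m!$ labellings. Let $U(\Pi)$ be the number of labelled Möbius graphs with graph $\Pi$, and $D(\Pi)$ the total weight of labelled decorated trees with graph $\Pi$. We must prove $U=D$.

Let $\widehat U(\Pi)$ and $\widehat D(\Pi)$ be the sums of $U$ and $D$ over all refinements of $\Pi$, including $\Pi$ itself. By induction on the refinement order, it suffices to prove $\widehat U=\widehat D$. Both vanish unless all blocks are balanced, which we now assume. Write $d_i$ for the size of block $i$.

*Eulerian tours.* This step follows Lass [15] and Bernardi [14]. Replace each untwisted edge of $\Pi$ by two opposite arcs, and each twisted edge by two distinguishable parallel arcs.

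Reading the sides of a labelled Möbius graph gives an ordering of all the arcs, defined up to exchanging the two arcs of each twisted edge. Every ordering arises in this way. The Möbius graph refines $\Pi$ exactly when the ordering is a closed walk from the root of $\Pi$.

By the BEST theorem (see [14, Lemma 2]), Eulerian tours from a given vertex correspond to spanning trees directed toward it, together with an order on the remaining outgoing arcs at each vertex. If $\tau$ is the number of these spanning trees, then

$$
\widehat U(\Pi)=2^{-m}\,\tau\prod_i(d_i-1)!. \tag{4}
$$

*Routings.* Let $\omega$ be an orientation of the untwisted edges. Call heads *entries* and tails *exits*, and count $*$ as an untwisted exit. A block has *type* $(p,q,a)$ if it has $p$ untwisted exits, $q$ untwisted entries, $a$ twisted exits and $a$ twisted entries. Thus $d=p+q+2a$.

A *routing* sends every entry to an exit of the same block. It is *acyclic* if following it from any edge leads to $*$. Orientations in which some block has no exit contribute nothing below and are omitted.

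Let $P_\omega$ be the law under which each block independently picks a uniform exit and sends all its entries there. We claim that

$$
\widehat U(\Pi)=\sum_\omega P_\omega(\text{acyclic})\prod_i (d_i-1)!\,(p_i+a_i)\,2^{1-p_i-a_i}. \tag{5}
$$

The routing is acyclic exactly when the root picks $*$ and the other chosen exits form a spanning tree directed toward the root. Suppose that $\Pi$ has $n$ blocks and that this tree has $j$ twisted edges. The tree is compatible with $2^{\ell-n+1+j}$ orientations, and it is counted $2^j$ times in $\tau$. Hence

$$
\sum_\omega P_\omega(\text{acyclic})\prod_i(p_i+a_i)=2^{\ell+1-n}\tau .
$$

Since $\prod_i2^{1-p_i-a_i}=2^{n-\ell-1-m}$, (5) follows from (4).

*The tree side.* Direct all edges of a marked tree toward the root, so that its vertices correspond to exits. A labelled marked tree refining $\Pi$ is then the same as the following data:

- an orientation $\omega$;
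- an acyclic routing that is injective on twisted entries;
- a linear order on the entries sent to each exit.

The decorated tree refines $\Pi$ exactly when its decoration splits into decorations of the separate blocks. Apart from acyclicity, all choices are therefore local.

Consider a block of type $(p,q,a)$ in which $r$ twisted entries go to untwisted exits. It contains $r$ sinks, $r$ sources, $a-r$ inner vertices and $p-r$ plain vertices. The twisted entries can be placed in $a!\binom pr\binom ar$ ways. They leave $p+2a$ gaps in the linear orders, of which $2a-r$ belong to twisted exits. The untwisted entries can be inserted into the gaps in $(d-1)!/(p+2a-1)!$ ways.

Multiplying by $s^r\,\Omega_N(a,r,p-r)$ and summing over $r$ gives the local weight

$$
W_N(s)=\frac{(d-1)!\,a!\,p!\,J_a(N)}{(p+2a-1)!\,2^p}\,[z^p]\Big(\frac{1+z}{1-z}\Big)^N\frac{\big(1+\frac{2sz}{1-z}\big)^a}{(1-z^2)^a}. \tag{6}
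$$

At $s=1$, the series in (6) and its $s$-derivative are

$$
\Big(\frac{1+z}{1-z}\Big)^N\frac1{(1-z)^{2a}}
\quad\text{and}\quad
\frac{2az}{1+z}\Big(\frac{1+z}{1-z}\Big)^N\frac1{(1-z)^{2a}}. \tag{7}
$$

For $N=1$ their coefficients of $z^p$ are $(p+2a-1)!/(p!(2a)!)$ times $2(p+a)$ and $2ap$, respectively. Since $a!J_a(1)=(2a)!/2^a$, we obtain

$$
W_1(1)=(d-1)!\,(p+a)\,2^{1-p-a},\qquad \langle r\rangle=\frac{ap}{p+a}.
$$

Thus $\widehat D(\Pi)$ is also given by (5), with $P_\omega$ replaced by the product $P'_\omega$ of the normalized local weights.

Under $P'_\omega$, a given twisted entry goes to a twisted exit with probability $1-\langle r\rangle/a=a/(p+a)$. A given untwisted entry lies in a uniform gap, so it goes to a twisted exit with probability

$$
\frac{2a-\langle r\rangle}{p+2a}=\frac a{p+a}.
$$

These are also the probabilities under $P_\omega$. The two laws differ, but the following fact, proved in Appendix A, applies to both.

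**Lemma 1.** *Suppose that the routings in different blocks are independent. Suppose also that the law in each block is invariant under permutations of its twisted exits and under permutations of its untwisted exits. Then the probability of acyclicity depends only on the probabilities that the individual entries go to twisted exits.*

Hence $\widehat U=\widehat D$, and Theorem 1 is proved. ∎

## IV. CALCULATION BY DECORATED TREES

### A. The moments

As a check, we recover the coefficients of [4]. Let $m\ge1$, and contract the $r$ twisted paths of a marked tree. A path of length $j$ has $2j+1$ gaps for untwisted child edges, so there are $\ell+1+2m$ gaps in all. By the cycle lemma, the number of marked trees is

$$
\frac1{\ell+1}\binom{\ell+1}{r}\binom{m-1}{r-1}\binom{2k}{\ell}.
$$

Multiplying by $\Omega_N(m,r,\ell+1-r)$ and summing over $r$ gives

$$
\sum_g\widetilde\varepsilon_{g,m}(k)N^{k+1-g}=\frac{(2k)!\,J_m(N)}{2^{\ell}(k+m)!}\,[z^\ell]\frac{(1+z)^{N-1}}{(1-z)^{N+2m}}. \tag{8}
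$$

Expanding $(1+z)^{N-1}=((1-z)+2z)^{N-1}$ yields the sum that [4] obtained from Hermite polynomials. The zonal polynomial $J_k(N)$ observed there at $m=k$ is the contribution of $\pi$.

### B. Prescribed degrees

Number the vertices $1,\dots,V$. Require vertex $i$ to have $b_i$ untwisted and $2a_i$ twisted half-edges, where $b_i+2a_i\ge1$, $\sum b_i=2\ell$ and $\sum a_i=m$. Let $E$ be the number of Möbius graphs with such a numbering. We first assume $\ell,m\ge1$.

By rotation of the polygon, the first side is untwisted in a fraction $\ell/k$ of these graphs. Subdivide that edge and move the root to the midpoint of the first side. This is a bijection onto the Möbius graphs with one more edge and an additional root vertex that has exactly two half-edges, both untwisted.

In a decorated tree such a root is a single plain vertex, since a longer odd cycle would have degree at least three. Remove it, and regard its two entries as *terminal slots*. What remains is a decorated ordered pair of trees, with $\ell+1$ untwisted exits and $\ell-1$ untwisted entries.

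The local choices that merge a block into one vertex are counted by the coefficient of $N$ in (6). By (7), their total weight is $2^{a-p}\,p!\,q!\,a!^2\,C(p,q,a)$ and their mean number of sinks is $\bar r(p,a)$, where

$$
\begin{aligned}
C(p,q,a)&=\frac{(p+q+2a-1)!}{p!\,q!\,(2a)!}\Big(1-(-1)^p\,\mathbf 1_{\{a=0\}}\Big),\\
\bar r(p,a)&=\binom{p+2a-1}{p}^{-1}[z^p]\frac{2az}{(1+z)(1-z)^{2a}}\quad(a\ge1),
\end{aligned} \tag{9}
$$

and $\bar r(p,0)=0$. The factor $p!\,q!\,a!^2$ disappears when the labels of the half-edges are forgotten.

It remains to join exits to entries without making a cycle. We use a form of the multitype cycle lemma (compare [19]), proved in Appendix A.

**Lemma 2.** *For each kind $\alpha$, let there be $M_\alpha\ge1$ exits and $M_\alpha$ slots. Each slot is either terminal or routed to a fixed exit, and $n_{\alpha\beta}$ slots of kind $\alpha$ are routed to exits of kind $\beta$. Match the exits of each kind to its slots by independent uniform bijections. The probability of having no cycle is $\det(\delta_{\alpha\beta}-n_{\alpha\beta}/M_\alpha)$.*

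Suppose that there are $r$ sinks in all, and that $Q$ untwisted entries are routed to twisted exits. The probability is then

$$
\frac{(2+Q)r-Qr}{(\ell+1)m}=\frac{2r}{(\ell+1)m}. \tag{10}
$$

Multiplying by the $(\ell+1)!\,m!$ matchings, by the local weights and by $k/\ell$ proves part (a) below.

**Theorem 2.** *Let $\ell,m\ge1$. The sums below run over $0\le p_i\le b_i$ with $\sum p_i=\ell+1$ and with $p_i$ odd whenever $a_i=0$. Put $q_i=b_i-p_i$, $C_i=C(p_i,q_i,a_i)$ and $\bar r_i=\bar r(p_i,a_i)$.*

*(a) We have*

$$
E=k\,2^{m-\ell}(\ell-1)!\,(m-1)!\sum_{\mathbf p}\Big(\sum_i\bar r_i\Big)\prod_iC_i. \tag{11}
$$

*(b) Let $m=2n$. Color the vertex numbers black and white, with $\sum b_i=\ell$ and $\sum a_i=n$ for each color. Among the graphs counted by $E$, those with a black root and with every edge joining the two colors number*

$$
\frac{k\,2^{m-\ell-1}(n-1)!^2}{\ell}\sum_{\mathbf p}(P-1)!\,(P'-1)!\,\Big\{\ell(nR+nR'-RR')-n(RQ'+R'Q)\Big\}\prod_iC_i. \tag{12}
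$$

*Here $P$, $R$ and $Q$ are the sums of $p_i$, $\bar r_i$ and $q_i(2a_i-\bar r_i)/(p_i+2a_i)$ over black vertices. Primes denote the same sums over white vertices.*

To prove (b), first allow a root of either color. This doubles the count, and the factor is cancelled by the two ways to color the roots of the pair of trees. There are now four kinds of exits, according to color and twist. Each untwisted kind has one terminal slot.

For fixed local choices, let $R$ be the actual number of black sinks and $Q$ the actual number of black untwisted entries routed to twisted exits. Define $R'$ and $Q'$ likewise. Lemma 2 gives $\det(1-AA')$, where

$$
A=\begin{pmatrix}1-(1+Q)/P'&Q/P'\\ R/n&1-R/n\end{pmatrix}
$$

and $A'$ is obtained by exchanging primed and unprimed letters. This determinant equals the expression in braces in (12), divided by $PP'n^2$. It is affine in each of the independent pairs $(R,Q)$ and $(R',Q')$, so we may replace them by their means. Multiplication by the $P!\,P'!\,n!^2$ matchings, the local weights and $k/\ell$ gives (12). ∎

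When $\ell=0$ the tree is a path and only step 3 of the decoration matters. Then $E=k!\prod_i2^{a_i-1}/a_i$, with $k!$ replaced by $n!^2$ in the bipartite case. The case $m=0$ is classical [7,9]. Summation over the $a_i$ now counts one-face maps on any closed surface by their degrees alone.

For example, if all degrees are three, then $V=2g-2$ and $k=3g-3$. For $1\le m\le V$, (11) gives

$$
\frac{k\,2^{V-\ell}(\ell-1)!}{(V-m)!}\,[z^{g-1}]\,(1+z)^{m-1}\Big(1+\frac{z^2}3\Big)^{V-m}
$$

maps with unnumbered vertices. For $g=3$ these numbers are $12,12,32,72$. The totals for $g=2,3,4$ are the known values $6$, $128$ and $3780$ (see [13]).

## V. CONCLUDING REMARKS

Because Theorem 1 preserves the graph, it also describes the shape of a typical term of (1) for large $k$. Let $0<v<u$ and $u+v<1$, and put

$$
w=\sqrt{(1-u)(u-v)(1-u-v)/u}.
$$

Grow a tree in which each vertex independently receives an ordered list of child edges. The allowed lists are those that make the number of twisted edges at that vertex even, counting the parent edge. A list has probability proportional to $u^{\#\text{untwisted}}w^{\#\text{twisted}}$. Let $\mathcal T(u,v)$ be this tree conditioned to be infinite.

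Local convergence will mean convergence in law of every ball around the root. We record which edges are twisted, but forget directions and cyclic orders. The following result is proved in Appendix B.

**Theorem 3.** *Let $k\to\infty$ with $V/k\to\nu\in(0,1)$.*

*(a) Suppose that $m/k\to\mu\in(0,1)$. The graph of a uniform Möbius graph with given $k,V,m$ converges locally to $\mathcal T(u,v)$, where $(u,v)$ is the unique solution in the above range of*

$$
\mu=1-u-v,\qquad \nu=\frac{v(1-v)}{u-v}\log\frac{u(1-v)}{v(1-u)}. \tag{13}
$$

*(b) Fix $0<t\le T$, and weight the non-orientable Möbius graphs with given $k,V$ by $\gamma^m$. Put*

$$
\nu_c=\frac{2\gamma\log(1/\gamma)}{1-\gamma^2},
$$

*with $\nu_c=1$ at $t=T$. If $\nu<\nu_c$, then $m/k\to1-u-v$ in probability and the local limit is $\mathcal T(u,v)$. Here $u=1-t/(2T)$, and $v$ solves the second equation of (13). If $\nu\ge\nu_c$, then $m/k\to0$ in probability.*

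*(c) At $t=T$ the measure in (b) is uniform. When the twists are forgotten, its limit is the tree found in [10] for orientable one-face maps with the same $\nu$.*

In summary, every term of the Möbius graph expansion, twisted subgraph included, is accounted for by plane trees with marked paths. Our proof uses inversion over partitions and an averaging argument, so it does not say which trees correspond to a given gluing. An explicit correspondence remains to be found.

## APPENDIX A: ACYCLIC ROUTINGS

Let $F$ be the 0–1 matrix of a partially defined map from a finite set to itself. If the map has no cycle, $F$ is nilpotent. If it has a cycle, the corresponding rows of $1-F$ sum to zero. Thus

$$
\mathbf 1_{\{\text{no cycle}\}}=\det(1-F)=\sum_I(-1)^{|I|}\det F_{I,I}. \tag{A1}
$$

*Proof of Lemma 1.* Index $F$ by edges, with $F_{ee'}=1$ when the head of $e$ is routed to the tail of $e'$. Group the rows of $F_{I,I}$ by the block of the head, and the columns by the block of the tail. The minor is then either identically zero or a fixed sign times a product of square minors, one for each block. By independence, it suffices to determine the mean of each local minor.

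If a local minor contains two twisted exits, or two untwisted exits, exchanging them changes its sign and preserves the law. Its mean is then zero.

Otherwise it has at most two columns. Let $\chi(h)$ indicate that the entry $h$ goes to a twisted exit. Averaging over permutations of the exits replaces a twisted column by $\chi/a$ and an untwisted column by $(1-\chi)/p$. A minor of size one is now affine in $\chi$. So is a minor of size two, because

$$
\chi(h)\big(1-\chi(h')\big)-\chi(h')\big(1-\chi(h)\big)=\chi(h)-\chi(h').
$$

Hence only the means of the $\chi(h)$ matter. ∎

*Proof of Lemma 2.* Index $F$ by exits, sending each exit through its matched slot to the next exit. Let $\bar F$ be the mean matrix.

If $I$ contains two exits of one kind, exchanging their slots shows that $\det F_{I,I}$ has mean zero. In that case $\det\bar F_{I,I}=0$ as well, since two rows agree. Otherwise the rows of $F_{I,I}$ are independent, and its determinant again has mean $\det\bar F_{I,I}$.

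By (A1), the required probability is $\det(1-\bar F)$. The rows of $\bar F$ depend only on the kind, so the identity $\det(1-XY)=\det(1-YX)$ reduces this to the stated determinant. ∎

## APPENDIX B: THE LOCAL LIMIT

### 1. The law of a vertex type

For $x,y,w>0$ with $x+y+w<1$, give the type $(p,q,a)$ the probability $C(p,q,a)x^py^qw^{2a}/\Phi$. Put

$$
u=x+y,\quad v=y-x,\quad \Delta=(1-u)^2-w^2,\quad Z_0=\frac{1-u}\Delta,\quad Z_1=\frac w\Delta .
$$

Summing (9) gives $\Phi=\log(1-v)-\frac12\log\Delta$.

For a minimal exponential family with open parameter domain, the mean map is a diffeomorphism onto the interior of the convex hull of the support [20, Theorem 9.2]. Here that interior is $\{p,q,a>0,\ p+a>1\}$. Hence exactly one choice of parameters gives

$$
\langle p\rangle=\langle q\rangle=(1-\mu)/\nu,\qquad\langle a\rangle=\mu/\nu .
$$

Differentiating $\Phi$ shows that $\langle p\rangle=\langle q\rangle$ is equivalent to $v(1-v)=u/Z_0$. This gives $0<v<u$, $u+v<1$ and the value of $w$ in Sec. V. It also gives

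$$
\Phi\langle p\rangle=\frac{2xyZ_0}{u}=\frac{u^2-v^2}{2v(1-v)},\qquad
\Phi\langle a\rangle=\frac{wZ_1}2=\frac{(u-v)(1-u-v)}{2v(1-v)}, \tag{B1}
$$

and $2\Phi=\lambda:=\log\frac{u(1-v)}{v(1-u)}$. The conditions on the means are therefore exactly (13).

### 2. Removal of the conditioning

By rotation, requiring the first side to be untwisted does not change the law of the unrooted graph. The root of a uniform Möbius graph is a vertex chosen in proportion to its degree. We may therefore work with the pairs of trees of Sec. IV B.

Choose the parameters so that the mean type is $(\ell+1,\ell-1,m)/V$. They converge to those found above. Draw $V$ independent types, and make the local choices at each vertex with probability proportional to their weights. Let $\mathcal A$ be the event that the types sum to $(\ell+1,\ell-1,m)$. On $\mathcal A$, match exits to slots uniformly. Conditioned on $\mathcal A$ and on acyclicity, this construction gives a uniform decorated pair of trees.

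The differences of the possible types generate $\mathbb Z^3$, so the local central limit theorem gives $\Pr(\mathcal A)\ge{\rm const}\cdot k^{-3/2}$. The probability of having no sink is exponentially small. By (10), the whole conditioning has probability at least $k^{-4}$ for large $k$.

Now drop the acyclicity condition. Fix a finite ball, including the degrees of its outermost vertices, and count the vertices having that ball.

By Hoeffding's inequality, the frequency of each type is exponentially concentrated. Given the types, exchanging two matched pairs changes our count by a bounded amount. Indeed, an affected center must reach one of the four endpoints by a path of bounded length through vertices of bounded degree. The bounded-differences inequality for permutations [21] therefore makes deviations of order $k$ exponentially unlikely.

Revealing the matchings one edge at a time shows that the limiting frequency of the ball is that of a branching process. In this process, a vertex reached through a half-edge has its type biased by its number of half-edges of that kind. Exponentially small probabilities remain negligible after division by $k^{-4}$, so the conditioned graph has the same limit.

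### 3. Identification of the limit

In this branching process, list the half-edges of each vertex in random order, with the parent half-edge first. Forget the directions of twisted edges. By (9), each resulting word has probability proportional to

$$
x^py^qw^{2a}\big(1-(-1)^p\mathbf 1_{\{a=0\}}\big). \tag{B2}
$$

This also holds at the degree-biased root. By (B1), the normalization is $2xyZ_0/u$ after an untwisted edge of either direction, and $wZ_1$ after a twisted edge.

Fix a ball of positive radius, and call its vertices at height less than the radius internal. Suppose that $i$ untwisted and $j$ twisted edges join internal vertices. Suppose also that $b$ untwisted and $b'$ twisted edges reach the boundary. We sum over the orientations of the untwisted edges.

Expand the product of (B2) according to the set of internal vertices at which the second term is chosen. No twisted edge meets this set. An internal untwisted edge contributes $2xy$, $0$ or $-2xy$ when none, one or both of its ends lie in the set. Hence only the empty set and the full set contribute. The probability of the ball is proportional to

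$$
\Big(\frac u{Z_0}\Big)^i\Big(\frac w{Z_1}\Big)^ju^bw^{b'}\Big(1-\mathbf 1_{\{j=b'=0\}}(v/u)^b\Big). \tag{B3}
$$

For the tree of Sec. V, $Z_0$ and $Z_1$ are the total weights of lists with an even and an odd number of twisted edges. A twisted edge always has infinitely many descendants. The extinction probability is therefore the smaller root of $\xi=1/[Z_0(1-u\xi)]$, namely $v/u$. Thus (B3) is proportional to the probability that this tree has the given ball and is infinite. This proves (a).

### 4. Time-dependent weights

For $\ell,m\ge1$ and any admissible parameters, (11) gives

$$
\widetilde\varepsilon_{g,m}(k)=\frac{k\,2^{m-\ell}(\ell-1)!\,(m-1)!}{V!}\,\frac{\Phi^V\,\langle r\,\mathbf 1_{\mathcal A}\rangle}{x^{\ell+1}y^{\ell-1}w^{2m}},
$$

where $r\le k$ is the number of sinks. With $\mu=m/k$, it follows that $k^{-1}\log\big(\gamma^m\widetilde\varepsilon_{g,m}(k)V!/k!\big)$ is at most

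$$
\mu\log\frac{2\gamma\mu}{w^2}+(1-\mu)\log\frac{1-\mu}{2xy}+\nu\log\Phi+o(1). \tag{B4}
$$

The formula for $\ell=0$ in Sec. IV B gives the same bound at $m=k$.

By part 2, the bound is attained at the parameters of part 1, uniformly for $\mu$ in compact subsets of $(0,1)$. Call this value $S(\mu)$. Those parameters make (B4) stationary, so

$$
S'(\mu)=\log\frac{4\gamma xy\mu}{(1-\mu)w^2}=\log\frac{\gamma u}{1-u}. \tag{B5}
$$

The second equation of (13) can be written as

$$
\frac1\nu=\int_0^1\big((1-u)e^{\lambda s}+ue^{-\lambda s}\big)\,ds,\qquad \lambda>\max\Big(0,\,2\log\frac u{1-u}\Big).
$$

The integral is convex in $\lambda$ and equals 1 at $\lambda=0$. Hence $u$ and $\nu<1$ determine $\lambda$, and so determine $\mu$. For fixed $\nu$, the map $\mu\mapsto u$ is thus continuous and injective. Since $0<u<1-\mu$, it is decreasing, and $S$ is strictly concave.

Inserting the lower bound for $\lambda$ shows that the value $u=1/(1+\gamma)=1-t/(2T)$ is attained exactly when $\nu<\nu_c$. In that case it gives the unique maximum of $S$. Otherwise $S$ is strictly decreasing.

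It remains to control the ends of the interval. For $\mu\ge1-\delta$, use (B4) with the parameters belonging to $1-\delta$. This bound is the tangent to $S$ at $1-\delta$ plus a binary relative entropy, which is at most $-\log(1-\delta)$. For small $\delta$ it lies strictly below $\sup S$. When $\nu<\nu_c$, the same argument applies to $\mu\le\delta$.

Thus $m/k$ concentrates at the maximizer when $\nu<\nu_c$, and at zero otherwise. Together with (a), this proves (b).

Finally, at $t=T$ we have $u=1/2$, $w=1/2-v$ and $u/Z_0=w/Z_1=v(1-v)$. Consider a ball with $I$ internal edges and $B$ boundary edges. Any even subset of the boundary edges may be twisted, and this subset determines the internal twists. Summing (B3) over these subsets gives

$$
\tfrac12\,\big(v(1-v)\big)^I\big((1-v)^B-v^B\big).
$$

Up to normalization, this is the law in [10, Proposition 7] with $\xi=v$. The second equation of (13) becomes Eq. (1.1) of [10] with $\beta=1-2v$. This proves (c). ∎
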